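\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\relu{\mathrm{ReLU}}
\def\SO{\mathrm{SO}}
\def\law{\mathcal{L}}
\def\W{\mathsf{W}}
\def\eps{\varepsilon}

\begin{document}
\title{A Johnson--Lindenstrauss Lemma for Data Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Spatial Graph Convolutional Networks (SGCNs) use filters that ignore rotational symmetry and rely on augmentation to restore it. We ask how many channels this strategy needs to preserve the geometry of its inputs. Let a compact group act orthogonally on $\R^D$, and let $\mu$ be the largest ratio of multiplicity to dimension among the irreducible components, rounded up. We prove that one random linear layer with $O(\mu\Lambda^9/\eps^2)$ channels has the following property with probability at least $0.9$. For \emph{all} pairs of inputs, the Wasserstein distance between the output distributions under uniformly random augmentation equals the distance between the optimally aligned inputs, up to a factor $1\pm\eps$. The parameter $\Lambda$ is essentially the metric entropy of the group, and is $O(\log(D/\eps))$ for 3D rotations and for cyclic shifts of images. At least $\mu$ channels are necessary, and in these two cases so are $\Omega(\log D)$. For grayscale images $\mu=1$, so polylogarithmically many channels suffice, whereas a continuous encoder without augmentation, equivariant or not, needs $D$ channels just to separate the orbits. For neighborhoods of at most $n$ unit-separated atoms within radius $n$, we construct one SGCN layer with polynomially many filters and polylogarithmically many output channels. Under augmentation it preserves the aligned distance up to $1\pm\eps$ below an inverse polynomial scale, and keeps all more distant pairs apart.
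\end{abstract}

\section{Introduction}

The class of an image does not depend on its position, and the properties of a molecule do not depend on its orientation. Convolutional networks deal with this in two ways. Equivariant models, e.g. tensor field networks~\cite{thomas}, constrain every layer to commute with the symmetry. Other models leave the filters free and are shown randomly transformed inputs. The Spatial Graph Convolutional Network (SGCN) of Danel et al.~\cite{danel} is of the second kind. Its authors proved that it can express any image convolution, and they reported gains on chemical tasks from rotating molecules and sampling their conformations during training and testing. This raises a basic question: how much of the geometry of the input survives in a narrow unconstrained layer that only sees it in random orientations?

For models with built-in symmetry the analogous question is well studied, and the required width is linear in the input dimension~\cite{dymgortler}. Sverdlov and Dym~\cite{sverdlov} separate generic connected geometric graphs on $n$ nodes in $\R^3$ with $6n+1$ channels. Dym et al.~\cite{dym} separate all point clouds with a number of heads linear in $n$. Preserving distances is harder than separating. Max filters~\cite{maxfilter} separate the orbits of a finite group $G$ in $\R^D$ with $2D$ templates, but the general distortion bound for random templates is polynomial in $|G|$ (see~\cite{blumsmith}). In fact, no invariant with values in a Euclidean space can be nearly isometric for images. Already the lowest frequency of an image with side at least three forces distortion at least $3/2$ under cyclic shifts~\cite[Cor.~38]{cim}.

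An augmented layer assigns to each input a \emph{distribution} of outputs. The idea of using such distributions as invariants is due to Anselmi et al.~\cite{anselmi}, which is the closest earlier work. They record a separate histogram for each template, and show that logarithmically many random templates approximate an averaged distance between histograms on a finite set of images fixed in advance. The sorted coorbits of Balan and Tsoukanis~\cite{balan1,balan2} also treat the templates separately. For finite groups they are bi-Lipschitz whenever they are injective, and the general injectivity guarantee uses a number of templates linear in $D$. The Johnson--Lindenstrauss lemma~\cite{jl} and its version for manifolds~\cite{baraniuk} give distortion $1+\eps$ with few channels, but again only on a set chosen before the projection. Restricted isometry theorems for group orbits~\cite{kmr,gilles} are uniform in the input, but they assume that it is sparse and that the group element behind each measurement is known.

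In this paper we study the \emph{joint} distribution of the channels, which is what the rest of an augmented network receives. We show that it encodes the distance between optimally aligned inputs almost exactly. One random layer works for all inputs at once, including symmetric ones, and at all scales.

The results are the following.
\begin{itemize}
\item For every compact group of orthogonal maps, $O(\mu\Lambda^9/\eps^2)$ random channels give distortion $1\pm\eps$ on the whole space (Theorem~\ref{thm:main}). The parameters $\mu$ and $\Lambda$ are defined in Section~\ref{sec:features}. For grayscale images under cyclic shifts, the bound is polylogarithmic in the number of pixels.
\item For shifts and 3D rotations, and fixed $\eps$, the bound is optimal up to the power of the logarithm (Theorem~\ref{thm:lower}). Without augmentation, $D-\dim G$ channels are needed merely to separate the orbits.
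\item For neighborhoods of at most $n$ unit-separated atoms within radius $n$, one SGCN layer with polylogarithmically many output channels is nearly isometric to the aligned root-sum-square deviation below an inverse polynomial scale, and keeps more distant pairs apart (Theorem~\ref{thm:mol}). A continuous equivariant layer needs $3n-3$ channels to separate the same inputs.
\end{itemize}
These results bound the number of channels. They do not reduce the number of weights, and they make no claim about training.

\section{Augmented spatial graph convolutions}

This section recalls the SGCN layer, describes the inputs that we consider, and defines the distribution produced by augmentation. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $C,c$ denote positive absolute constants whose values may change between occurrences.

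\subsection{Spatial graph convolutions}

Let node $j$ have position $p_j\in\R^t$ and feature vector $h_j$, and let $N_i$ be the set of neighbors of node $i$. A \emph{filter} $(U,b)$ of an SGCN layer~\cite{danel} computes
\begin{equation}\label{eq:sgcn}
\bar h_i(U,b)=\sum_{j\in N_i}\relu\bigl(U^T(p_j-p_i)+b\bigr)\odot h_j .
\end{equation}
The results of all filters are concatenated into $\bar h_i$, and the layer returns $\relu(W^T\bar h_i+b')$. The coordinates of this vector are the \emph{output channels}. Only they are passed to the rest of the network.

\subsection{Inputs with symmetries}\label{sec:features}

Let $V=\R^D$ with $D\ge2$, and let $G$ be a closed, possibly finite, subgroup of the orthogonal group. Its Lie algebra is $\mathfrak g$, and $dg$ is its Haar probability measure. The \emph{aligned distance} is
$$
d_G(x,y)=\min_{g\in G}|x-gy| .
$$

Our bounds depend on two parameters. Decompose $V=\bigoplus_a V_a^{m_a}$ into pairwise non-isomorphic real irreducible representations $V_a$ of dimensions $d_a$, and put
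$$
\mu=\max_a\lceil m_a/d_a\rceil .
$$
Next, let $\rho(g,h)=\min\{\|\xi\|_F:\xi\in\mathfrak g,\ h=ge^\xi\}$, with $\rho=\infty$ between different components of $G$. This is a bi-invariant Riemannian distance, and $\|g-h\|\le\rho(g,h)$. Given $\eps\in(0,1/2]$, let $\eta=\eps/D^3$, and let $N$ be the largest size of a subset of $G$ with pairwise distances at least $\eta$. Such a subset is also an $\eta$-net. We put
$$
\Lambda=\dim G+\log(ND/\eps).
$$

There are two main examples. In the first, $V$ consists of grayscale images with $D$ pixels and $G$ consists of cyclic shifts. Each real irreducible representation occurs once and $N=D$, so $\mu=1$ and $\Lambda\le2\log(D/\eps)$.

In the second, $\SO(3)$ acts on $V$. All degrees are less than $D$, so a rotation by angle $t$ is at distance at most $tD^{3/2}$ from the identity. Hence $N\le(CD^{3/2}/\eta)^3$ and $\Lambda\le C\log(D/\eps)$. A typical input is the descriptor $x=\sum_{j\in N_i}\psi(p_j-p_i)$ of an atomic neighborhood, where $\psi$ lists the products of $m$ radial functions with all spherical harmonics of degree at most $\ell$~\cite{soap,thomas}. Here $D=m(\ell+1)^2$ and $\mu=m$. For any matrix $A$, the vector $Ax=\sum_jA\psi(p_j-p_i)$ is the output of a convolution with the unconstrained kernel $A\psi$.

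\subsection{Data augmentation}

For a linear layer $A\in\R^{k\times D}$, let $\law_A(x)$ be the distribution of $Agx\in\R^k$ when $g$ is Haar distributed. It is exactly invariant under $G$. If the rest of the network is a function $f$, then the prediction averaged over all augmentations is $\int f\,d\law_A(x)$.

We compare distributions by the Wasserstein distances $\W_1\le\W_2$, where $\W_p$ is the infimum of $(\E|Y-Y'|^p)^{1/p}$ over pairs $(Y,Y')$ with the given marginals. A \emph{coupling} will mean a random pair $(g,h)\in G\times G$ in which both $g$ and $h$ are Haar distributed. By disintegration, every joint distribution with marginals $\law_A(x)$ and $\law_A(y)$ is that of $(Agx,Ahy)$ for some coupling.

\section{Relation between augmentation and alignment}

When $k<D$, the layer has a kernel, so in every fixed orientation it confuses many inputs. Moreover, $\law_A(x)$ does not record which orientation produced which output. In this section we prove that neither loss distorts the aligned distance. We then derive consequences and show that the number of channels cannot be much smaller.

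\paragraph{Theoretical findings.}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\eps\in(0,1/2]$, let $k\ge C_0\,\mu\Lambda^9/\eps^2$, and let $A\in\R^{k\times D}$ have independent $\mathcal N(0,1/k)$ entries. With probability at least $0.9$, for all $x,y\in V$ and all couplings $(g,h)$,
\begin{equation}\label{eq:ratio}
\E_{g,h}\left|\frac{|A(gx-hy)|^2}{|gx-hy|^2}-1\right|\le\eps ,
\end{equation}
where the ratio is read as $1$ if $gx=hy$. Whenever \eqref{eq:ratio} holds, all $x,y\in V$ satisfy
\begin{equation}\label{eq:iso}
(1-\eps)\,d_G(x,y)\le\W_p\bigl(\law_A(x),\law_A(y)\bigr)\le(1+\eps)\,d_G(x,y),\qquad p=1,2 .
\end{equation}
\end{theorem}

Put $B=A^TA-I$. If $D\le\sqrt{C_0}\,\Lambda^4$, then $D/k\le\eps^2/\sqrt{C_0}$. In that case the standard bound $\E\|B\|\le C(\sqrt{D/k}+D/k)$ \cite[Thm.~4.7.1]{vershynin} and Markov's inequality give \eqref{eq:ratio} for large $C_0$. Until \eqref{eq:ratio} is proved we therefore assume
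\begin{equation}\label{eq:large}
D>\sqrt{C_0}\,\Lambda^4,\qquad\text{and in particular}\qquad\eta\le1/32,\quad\eta\Lambda\le1 .
\end{equation}

The proof is built around the seminorm
$$
\|S\|_G=\sup\bigl\{\E_{g,h}|\langle gx,Shy\rangle| : |x|=|y|=1,\ (g,h)\text{ a coupling}\bigr\}
$$
on $D\times D$ matrices, which satisfies $\|S^T\|_G=\|S\|_G$. We first show that $\|B\|_G$ is small. This controls squared distances up to an additive error proportional to $|x|^2+|y|^2$. A deterministic argument then turns the additive error into a relative one.

\paragraph{Additive error.}
Let $\Sigma_x=\int(gx)(gx)^Tdg$. This matrix commutes with $G$, its trace is $|x|^2$, and its range is the span of the orbit $Gx$. For $r=1,\dots,D$, define
$$
T_r=\{x\in V:\ |x|\le1,\ \operatorname{rank}\Sigma_x\le r,\ \|\Sigma_x\|\le2/r\}.
$$
The rank condition will bound the entropy of $T_r$ by a multiple of $r$. The norm condition will give concentration with an exponent proportional to $rk$. The factor $r$ then cancels in a union bound.

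\begin{lemma}\label{lem:flat}
\textup{(a)} Every unit vector can be written as $\sum_jc_jx_j$ with $x_j\in\bigcup_rT_r$, $c_j\ge0$ and $\sum_jc_j\le C\sqrt{\log D}$.
\textup{(b)} The set $T_r$ contains an $\eta$-net $T_r'$ with at most $e^{C\mu\Lambda r}$ elements.
\end{lemma}

\begin{proof}
(a) Let $|x|=1$ and $J=\lceil\log_2D\rceil$. For $1\le j\le J$, let $P_j$ be the spectral projection of $\Sigma_x$ for the interval $(2^{-j},2^{1-j}]$, and let $P_0$ be the one for $[0,2^{-J}]$. These projections commute with $G$, so $\Sigma_{P_jx}=P_j\Sigma_xP_j$. In particular $P_0x\in T_D$. Suppose that $j\ge1$ and $P_j$ has rank $r\ge1$, and put $x_j=P_jx/|P_jx|$. The matrix $\Sigma_{x_j}$ has $r$ nonzero eigenvalues, which sum to one and differ by a factor of at most two. Thus $x_j\in T_r$. Finally, $\sum_{j\ge1}|P_jx|\le\sqrt J$.

(b) Let $x\in T_r$, let $S$ be the span of $Gx$, and let $j_a$ be the multiplicity of $V_a$ in $S$. Then $\sum_aj_ad_a\le r$, which leaves at most $(D+1)^r$ possible sequences $(j_a)$. Write the component of $x$ in $V_a^{m_a}$ as a $d_a\times m_a$ matrix $X_a$. Each column of $X_a$ is the value at $x$ of an equivariant linear map $S\to V_a$. These maps form a space of dimension at most $4j_a$, because the equivariant endomorphisms of $V_a$ form $\R$, $\mathbb C$ or $\mathbb H$. Hence $\operatorname{rank}X_a\le4j_a$.

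By the singular value decomposition, $X_a=Y_aZ_a^T$, where both factors have $4j_a$ columns and entries in $[-1,1]$. The total number of entries is $\sum_a4j_a(d_a+m_a)\le8\mu r$. Rounding them towards zero to multiples of $\tau$ moves $x$ by at most $8D^{3/2}\tau$. Taking $\tau=\eta/(16D^{3/2})$, we cover $T_r$ by at most $(D+1)^r(3/\tau)^{8\mu r}\le e^{C\mu\Lambda r}$ balls of radius $\eta/2$. Choose a point of $T_r$ in each ball that meets $T_r$. \qed
\end{proof}

\begin{proposition}\label{prop:add}
If $k\ge\mu\Lambda$, then $\E\|B\|_G\le C\Lambda\bigl(\sqrt{\mu\Lambda/k}+\eta D\bigr)$.
\end{proposition}

\begin{proof}
We start with the usual Gaussian decoupling. Let $A'$ be an independent copy of $A$. Then $A_1=(A+A')/\sqrt2$ and $A_2=(A-A')/\sqrt2$ are independent copies of $A$, and $A^TA-A'^TA'=A_1^TA_2+A_2^TA_1$. Since $\E A'^TA'=I$, Jensen's inequality gives $\E\|B\|_G\le2\,\E\|A_1^TA_2\|_G$.

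Let $K(x,y)$ be the supremum of $\E_{g,h}|\langle A_1gx,A_2hy\rangle|$ over couplings. By Lemma~\ref{lem:flat},
\begin{equation}\label{eq:net}
\|A_1^TA_2\|_G\le C\log D\,\Bigl(\max_{r,s}\ \max_{x\in T_r',\,y\in T_s'}K(x,y)+2\eta\|A_1\|\|A_2\|\Bigr).
\end{equation}
We have $\E\|A_1\|\|A_2\|\le\E\|A\|_F^2=D$. By the symmetry between $A_1$ and $A_2$, it suffices to bound the expected maximum over $s\le r$.

Fix an $\eta$-net $\Gamma\subset G$ with at most $N$ elements. Let $\Theta_y$ consist of $0$ and the unit vectors in the directions of the nonzero vectors $A_2h'y$, $h'\in\Gamma$. Replacing $h$ by a nearest point of $\Gamma$ gives
$$
|\langle A_1gx,A_2hy\rangle|\le|A_2hy|\max_{\theta\in\Theta_y}|\langle A_1gx,\theta\rangle|+2\eta\|A_1\|\|A_2\| .
$$
By the Cauchy--Schwarz inequality, $K(x,y)\le F_yQ_{x,y}+2\eta\|A_1\|\|A_2\|$, where
$$
F_y^2=\int|A_2hy|^2dh,\qquad Q_{x,y}^2=\int\max_{\theta\in\Theta_y}\langle A_1gx,\theta\rangle^2dg .
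$$
Neither quantity depends on the coupling.

Condition on $A_2$. Each $\langle A_1gx,\theta\rangle$ is a centered Gaussian of variance at most $1/k$, so $\E Q_{x,y}^2\le C\log(2N)/k\le C\Lambda/k$. As a function of $A_1$, the quantity $Q_{x,y}$ is a seminorm, and for $x\in T_r$ it satisfies
$$
Q_{x,y}^2\le\operatorname{tr}(A_1\Sigma_xA_1^T)\le(2/r)\|A_1\|_F^2 .
$$
Gaussian concentration \cite[Thm.~5.6]{blm} therefore yields
$$
\Pr(Q_{x,y}>\E Q_{x,y}+t)\le e^{-rkt^2/4}.
$$
For each $r$, there are at most $e^{Hr}$ pairs $(x,y)\in T_r'\times\bigcup_{s\le r}T_s'$, where $H=C\mu\Lambda\ge1$. If $t^2\ge8H/k$, then $\sum_{r\ge1}e^{Hr-rkt^2/4}\le2e^{-kt^2/8}$. Integrating this tail bound gives
$$
\E\bigl[\max Q_{x,y}\mid A_2\bigr]\le C\sqrt{\mu\Lambda/k}.
$$
For $y\in T_s'$, the seminorm $F_y$ satisfies $\E F_y\le1$ and $F_y^2\le(2/s)\|A_2\|_F^2$. The same argument gives $\E\max F_y\le1+C\sqrt{\mu\Lambda/k}\le C$. Since $F_y$ depends only on $A_2$, we obtain $\E\max F_yQ_{x,y}\le C\sqrt{\mu\Lambda/k}$. Inserting this into \eqref{eq:net} and using $\log D\le\Lambda$ completes the proof. \qed
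\end{proof}

\paragraph{From additive to relative error.}
The difference $gx-hy$ may be much shorter than $x$ and $y$, and a coupling may choose $h$ with knowledge of $A$ and $g$. We will express this difference through vectors $gv$ and $hv$, where $v$ is not much longer than the difference and comes from a family that does not depend on $(g,h)$.

Fix $y\in V$. For $f\in G$ let $\lambda(f)=|fy-y|$, and let $H_t=\{f\in G:\lambda(f)\le t\}$. Then $\lambda(f^{-1})=\lambda(f)$ and $\lambda(ff')\le\lambda(f)+\lambda(f')$. If $\xi\in\mathfrak g$ and $\|\xi\|_F\le2\eta$, then
\begin{equation}\label{eq:lin}
|e^\xi y-y-\xi y|=\Bigl|\int_0^1(e^{t\xi}-I)\xi y\,dt\Bigr|\le\eta|\xi y|,
\qquad\text{and so}\qquad|\xi y|\le2\lambda(e^\xi).
\end{equation}

\begin{lemma}\label{lem:weight}
For $t>0$, let $w_t$ be the probability measure on $G$ with density proportional to $e^{-\lambda(f)/t}$. Then $\int\lambda\,dw_t\le C\Lambda t$.
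\end{lemma}

\begin{proof}
Cover $G$ by at most $N$ balls of radius $\eta$. Consider a ball that meets $H_{2t}$, and fix $f_0$ in the intersection. Any $f$ in the intersection has the form $f_0e^\xi$ with $\|\xi\|_F\le2\eta$ and $\lambda(e^\xi)\le4t$. By \eqref{eq:lin}, $|\xi y|\le8t$, and $fy$ is within $8\eta t\le t/4$ of $f_0(y+\xi y)$. The latter points lie in a ball of radius $8t$ in an affine space of dimension at most $\dim G$. It follows that $H_{2t}y$ can be covered by $K=NC^{\dim G}$ Euclidean balls of radius $t/2$. The elements that send $y$ into one such ball lie in a left translate of $H_t$. Thus the Haar measures satisfy $\operatorname{vol}(H_{2t})\le K\operatorname{vol}(H_t)$ for every $t>0$.

The normalizing constant of $w_t$ is $Z(t)=\int_0^\infty\operatorname{vol}(H_{at})e^{-a}da$, so $Z(2t)\le KZ(t)$. By Jensen's inequality,
$$
\exp\Bigl(\frac1{2t}\int\lambda\,dw_t\Bigr)\le\int e^{\lambda/(2t)}dw_t=\frac{Z(2t)}{Z(t)}\le K ,
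$$
and $\log K\le C\Lambda$. \qed
\end{proof}

The next lemma says that an orbit has few essential scales. Its proof adapts the cube-doubling argument of Babai and Szemer\'edi~\cite{babai}.

\begin{lemma}\label{lem:scales}
There are $q\le\log_2N$ and $0=t_0<t_1<\dots<t_q<t_{q+1}=\infty$ such that $t_i\le\lambda(s)<t_{i+1}$ implies $\rho(s,H_{4t_i})<\eta$.
\end{lemma}

\begin{proof}
Given $t_i$, consider the compact set $\{f:\rho(f,H_{4t_i})\ge\eta\}$. If it is empty, stop with $q=i$. Otherwise let $f_{i+1}$ minimize $\lambda$ on it, and put $t_{i+1}=\lambda(f_{i+1})>4t_i$. The stated implication holds by construction.

After $i$ steps, consider the $2^i$ products $f_i^{e_i}\cdots f_1^{e_1}$ with $e_j\in\{0,1\}$. Take two of them, and let $j$ be the largest index at which their exponents differ. By bi-invariance, their distance is $\rho(f_ja,b)=\rho(f_j,ba^{-1})$, where
$$
\lambda(a),\lambda(b)\le t_1+\dots+t_{j-1}\le2t_{j-1}.
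$$
Since $ba^{-1}\in H_{4t_{j-1}}$, this distance is at least $\eta$. Hence $2^i\le N$. \qed
\end{proof}

\begin{proposition}\label{prop:rel}
Let $x,y\in V$ and let $(g,h)$ be a coupling. Put $z=gx-hy$ and $u=z/|z|$, with $u=0$ if $z=0$. Every $D\times D$ matrix $S$ satisfies
$$
\E_{g,h}|\langle u,Su\rangle|\le C\Lambda^3\|S\|_G+C\eta\Lambda\|S\| .
$$
\end{proposition}

\begin{proof}
Replacing $y$ by $h_0y$ and $h$ by $hh_0^{-1}$ for a suitable fixed $h_0$, we may assume that $|x-y|=d_G(x,y)$. Let $t_0,\dots,t_q$ be the scales given by Lemma~\ref{lem:scales} for this $y$. For each $i$, define a measure $\nu_i$ on $V$ as the sum of:
\begin{itemize}
\item a unit mass at $(x-y)/|x-y|$, if $x\ne y$;
\item unit masses at the vectors of an orthonormal basis of $\mathfrak gy$;
\item the image of $w_{t_i}$ under $f\mapsto(fy-y)/t_i$, if $i\ge1$.
\end{itemize}
These measures do not depend on $(g,h)$. By Lemma~\ref{lem:weight}, $\int|v|\,d\nu_i(v)\le C\Lambda$.

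Consider an outcome $(g,h)$ with $z\ne0$. Put $s=g^{-1}h$, and choose $i$ with $t_i\le\lambda(s)<t_{i+1}$. We have $z=g(x-y)-g(sy-y)$ and $|x-y|\le|z|$, so
\begin{equation}\label{eq:short}
t_i\le\lambda(s)\le2|z| .
\end{equation}
By Lemma~\ref{lem:scales}, there is $s_0=se^\xi\in H_{4t_i}$ with $\|\xi\|_F<\eta$. Then
\begin{equation}\label{eq:split}
z=g(x-y)+h(e^\xi y-y)-g(s_0y-y).
\end{equation}
Since $\lambda(e^\xi)\le\lambda(s)+\lambda(s_0)\le10|z|$, the bound \eqref{eq:lin} gives $|\xi y|\le20|z|$. It also shows that the middle term of \eqref{eq:split} is within $20\eta|z|$ of $h\xi y$.

The last term of \eqref{eq:split} vanishes if $i=0$. If $i\ge1$, we pass from $s_0y$ to $y$ through a random intermediate point, as in Valiant's routing scheme~\cite{valiant}. Write $w=w_{t_i}$ and $\bar v=\int(fy-y)\,dw(f)$. By the invariance of the Haar measure,
\begin{equation}\label{eq:route}
s_0y-y=\int(s_0fy-y)\,dw(f)-s_0\bar v=\int\varphi(f)(fy-y)\,dw(f)-s_0\bar v ,
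\end{equation}
where
$$
\varphi(f)=e^{(\lambda(f)-\lambda(s_0^{-1}f))/t_i}\le e^{\lambda(s_0)/t_i}\le e^4 .
$$
Moreover, $gs_0\bar v=he^\xi\bar v$ is within $\eta|\bar v|\le C\eta\Lambda t_i$ of $h\bar v$.

Insert \eqref{eq:route} into \eqref{eq:split}, divide by $|z|$, and use \eqref{eq:short}. The result is
$$
u=\int\bigl(a(v)\,gv+b(v)\,hv\bigr)\,d\nu_i(v)+e,\qquad|a|,|b|\le C,\quad|e|\le C\eta\Lambda .
$$
The index $i$, the coefficients $a,b$ and the error $e$ depend on $(g,h)$. Bounding the coefficients and summing over all indices, we obtain for every outcome
$$
|\langle u,Su\rangle|\le C\sum_{i=0}^q\ \sum_{\sigma,\tau\in\{g,h\}}\iint|\langle\sigma v,S\tau v'\rangle|\,d\nu_i(v)\,d\nu_i(v')+C\eta\Lambda\|S\| .
$$
Each of $(g,g)$, $(g,h)$, $(h,g)$ and $(h,h)$ is a coupling. Hence each double integral has expectation at most $C\Lambda^2\|S\|_G$. There are $4(q+1)\le C\Lambda$ of them. \qed
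\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The left side of \eqref{eq:ratio} equals $\E_{g,h}|\langle u,Bu\rangle|$. By Proposition~\ref{prop:rel}, it is at most $C\Lambda^3\|B\|_G+C\eta\Lambda\|B\|$, simultaneously for all inputs and couplings. We have $\E\|B\|\le1+\E\|A\|_F^2\le2D$. By Proposition~\ref{prop:add} and \eqref{eq:large}, the expectation of this bound over $A$ is at most
$$
C\sqrt{\mu\Lambda^9/k}+C\eta\Lambda^4D\le C\eps/\sqrt{C_0}\le\eps/10
$$
if $C_0$ is large. Markov's inequality gives \eqref{eq:ratio} with probability at least $0.9$.

Now assume \eqref{eq:ratio}, and let $d=d_G(x,y)$. If $d=0$, the two distributions coincide, so let $d>0$. For $t\ge0$ we have $\min(t,1)\ge1-|t^2-1|$. Since $|z|\ge d$, every coupling satisfies
\begin{equation}\label{eq:trunc}
\E_{g,h}\min(|Az|,d)\ge d\,\E_{g,h}\min(|Au|,1)\ge(1-\eps)d .
\end{equation}
This proves the lower bound in \eqref{eq:iso}. For the upper bound, choose $h_0$ with $|x-h_0y|=d$ and use the coupling $(g,gh_0)$. Then $|z|=d$, so $\E_g|Az|^2\le(1+\eps)d^2$. \qed
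\end{proof}

\paragraph{Consequences.}
For images, the rows of $A$ are convolution masks, and $Agx$ is the vector of their responses at the pixel indexed by $g$. Theorem~\ref{thm:main} then reads as follows.

\begin{corollary}\label{cor:images}
For grayscale images with $D$ pixels and $\eps\in(0,1/2]$, there is a cyclic convolutional layer with at most $C\eps^{-2}\log^9(D/\eps)$ masks of the size of the image such that the following holds. For any two images, the Wasserstein distance between the empirical distributions of their $D$ output vectors is within a factor $1\pm\eps$ of their Euclidean distance minimized over cyclic shifts.
\end{corollary}

By Theorem~1 of~\cite{danel}, these convolutions can be computed by an SGCN layer on the periodically padded image. Similarly, for the descriptors of Section~\ref{sec:features} and fixed $\eps$, the $m(\ell+1)^2$ equivariant channels can be replaced by $O(m\log^9(m\ell))$ unconstrained ones.

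No $1$-Lipschitz invariant function can differ at $x$ and $y$ by more than $d_G(x,y)$. The next corollary says that test-time averaging nearly attains this margin, and that a single random view is enough to decide between two given inputs.

\begin{corollary}\label{cor:view}
Let $A$ satisfy \eqref{eq:ratio} for all inputs and couplings. For every pair $x,y$ with $d=d_G(x,y)>0$, there is a $1$-Lipschitz function $f\colon\R^k\to[0,d]$, depending on the pair, such that
$$
\E_gf(Agx)-\E_gf(Agy)\ge(1-\eps)d .
$$
Thresholding $f$ at $d/2$ identifies a random view of either input with probability at least $1-2\eps$.
\end{corollary}

\begin{proof}
Apply Kantorovich--Rubinstein duality for the metric $\min(|\cdot|,d)$ to \eqref{eq:trunc}. The optimal function is $1$-Lipschitz and has oscillation at most $d$, so we may take its values in $[0,d]$. Then $\E(d-f(Agx))+\E f(Agy)\le\eps d$, and Markov's inequality gives the last claim. \qed
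\end{proof}

Danel et al.\ also augment a molecule by sampling from a short list of its conformations. The resulting mixture preserves the distance between such lists.

\begin{corollary}\label{cor:conf}
Let $A$ satisfy \eqref{eq:ratio} for all inputs and couplings, with $\eps/M^2$ in place of $\eps$. For all $x_1,\dots,x_M,y_1,\dots,y_M\in V$, the $\W_1$ distance between $\frac1M\sum_i\law_A(x_i)$ and $\frac1M\sum_j\law_A(y_j)$ is within a factor $1\pm\eps$ of $\min_{\sigma\in S_M}\frac1M\sum_id_G(x_i,y_{\sigma(i)})$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:iso}. For the lower bound, put $\delta=\eps/M^2$. A transport plan between the mixtures lifts to a random tuple $(I,g,J,h)$ in which $(I,g)$ and $(J,h)$ are uniform on $\{1,\dots,M\}\times G$. The matrix $P_{ij}=M\Pr(I=i,J=j)$ is doubly stochastic.

Restrict the distribution of $(g,h)$ to the event $\{I=i,J=j\}$ and multiply it by $M$. Its marginals are then dominated by the Haar measure, so it can be completed to a coupling. As in \eqref{eq:trunc}, the cost of the plan is therefore at least $\frac1M\sum_{i,j}(P_{ij}-\delta)_+\,d_G(x_i,y_j)$.

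By Birkhoff's theorem, $P$ is a convex combination of at most $M^2$ permutation matrices, with weights $c_\sigma$. To conclude, note that $(P_{ij}-\delta)_+\ge\sum_{\sigma(i)=j}(c_\sigma-\delta)_+$ and $\sum_\sigma(c_\sigma-\delta)_+\ge1-\eps$. \qed
\end{proof}

\paragraph{Lower bounds.}
Both the factor $\mu$ and a logarithm are needed in Theorem~\ref{thm:main}. Part (c) below is the standard dimension bound (cf.~\cite{sverdlov}), included for comparison.

\begin{theorem}\label{thm:lower}
\textup{(a)} If $\law_A(x)\ne\law_A(0)$ for all $x\ne0$, then $k\ge\mu$.

\noindent\textup{(b)} If \eqref{eq:iso} holds for all $x,y$ with $\eps=1/2$, and $N\le2^{D/2}$, then $k\ge c\log D$.

\noindent\textup{(c)} If $F\colon V\to\R^k$ is continuous and $F(x)\ne F(y)$ whenever $d_G(x,y)>0$, then $k\ge D-\dim G$.
\end{theorem}

\begin{proof}
(a) The linear map $x\mapsto(g\mapsto Agx)$ is injective. It sends $V_a^{m_a}$ into the space of $k$-tuples of matrix coefficients of $V_a$, whose dimension is at most $kd_a^2$. Hence $m_ad_a\le kd_a^2$.

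(b) Let $x_1,\dots,x_M$ be a maximal subset of the unit ball with pairwise aligned distances at least $1/4$. The balls of radius $1/2$ around the points $fx_i$, with $f$ in an $\eta$-net of $G$, cover the unit ball. Comparing volumes gives $M\ge2^D/N\ge2^{D/2}$.

By \eqref{eq:iso}, the distributions $\law_A(x_i)$ have second moments at most $9/4$ and are $1/8$-separated in $\W_1$. Move the mass outside a ball of large constant radius to the origin. Then round to a fine net of this ball with $n_0\le C^k$ points, and round the weights to multiples of $1/(Cn_0)$. This changes each distribution by less than $1/16$ in $\W_1$, and has at most $e^{Cn_0}$ possible results. Thus $2^{D/2}\le\exp(C^k)$.

(c) By the slice theorem~\cite{bredon}, a small disc normal to a principal orbit meets every orbit at most once. This disc has dimension at least $D-\dim G$, and $F$ is injective on it. Invariance of domain gives the claim. \qed
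\end{proof}

For shifts and rotations, the condition $N\le2^{D/2}$ holds for all large $D$. For fixed $\eps$, the least number of channels giving \eqref{eq:iso} therefore lies between $\max(\mu,c\log D)$ and $O(\mu\log^9D)$.

\section{Application: a case study in molecular conformations}

Chemists compare conformations by the displacements of their atoms after the best alignment. In this section we prove a version of Theorem~\ref{thm:main} for this distance and for the ReLU layer \eqref{eq:sgcn} itself.

\paragraph{Setting.}
Let $\mathcal X_n$ be the family of sets $X$ of at most $n$ atoms $(p,a)$. Here $p\in\R^3$ is the position relative to the central node, and $a\in\{1,\dots,n\}$ is the atom type, given to the network as a one-hot vector $e_a$. We require that $1\le|p|\le n$ and that different atoms are at distance at least $1$. If the central node is adjacent to all other atoms, then $X$ describes the whole conformation.

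Let $\Delta_0(X,Y)$ be the minimum of $(\sum_j|p_j-q_j|^2)^{1/2}$ over type-preserving bijections $p_j\leftrightarrow q_j$ between $X$ and $Y$, or $\infty$ if there is none. Put
$$
\Delta(X,Y)=\min_{g\in\SO(3)}\Delta_0(X,gY).
$$
Up to the square root of the number of atoms, this is the root-mean-square deviation after the best relabeling and rotation about the central node. For a layer $\Phi$, let $\law_\Phi(X)$ be the distribution of its output $\Phi(gX)$ at the central node under a uniformly random rotation $g$.

\paragraph{Results.}

\begin{theorem}\label{thm:mol}
Let $n\ge2$ and $\eps\in(0,1/2]$. There is a single SGCN layer $\Phi$ with at most $(n/\eps)^C$ filters and at most $C\eps^{-2}\log^9(n/\eps)$ output channels such that, for all $X,Y\in\mathcal X_n$ and $p=1,2$,
$$
(1-\eps)\min\bigl\{\Delta(X,Y),(\eps/n)^C\bigr\}\le\W_p\bigl(\law_\Phi(X),\law_\Phi(Y)\bigr)\le(1+\eps)\,\Delta(X,Y).
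$$
\end{theorem}

Since $\Delta\le2n^{3/2}$ whenever it is finite, the global distortion on neighborhoods of a given composition is polynomial in $n/\eps$. In contrast, $\mathcal X_n$ contains an open set of configurations of $n$ atoms with distinct types. By the proof of Theorem~\ref{thm:lower}(c), a continuous layer that separates non-congruent neighborhoods without augmentation has at least $3n-3$ real channels.

To apply Theorem~\ref{thm:main}, we need a descriptor that reproduces $\Delta_0$ and has $\mu=1$. Resolving the atoms requires many radial functions. We compensate by using only spherical harmonics whose degree exceeds the number of these functions, since the degree enters Theorem~\ref{thm:main} only through its logarithm.

\begin{lemma}\label{lem:desc}
For all sufficiently large $n$, there are a representation $V$ of $\SO(3)$ with $\mu=1$ and $D\le n^C$, and smooth equivariant maps $\psi(\cdot,a)\colon\R^3\setminus\{0\}\to V$, with the following properties. Their derivatives of orders $0,\dots,5$ are at most $n^C$ for $1/2\le|p|\le2n$. For all $X,Y\in\mathcal X_n$, the sums $\Psi(X)=\sum_{(p,a)\in X}\psi(p,a)$ satisfy
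\begin{equation}\label{eq:desc}
(1-C/n)\min\{\Delta_0(X,Y),n^{-C}\}\le|\Psi(X)-\Psi(Y)|\le(1+C/n)\,\Delta_0(X,Y).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $M=n^3$, $L=n^{22}$, $\omega=\sqrt{L/2}$ and $m=2n(M+1)$. For $r=|p|$ and $\hat p=p/r$, define
\begin{align*}
R(r)&=\frac r\omega\Bigl(\cos\frac rn,\sin\frac rn\Bigr)^{\otimes M}\otimes\bigl(\cos(\omega\log r),\sin(\omega\log r)\bigr),\\
\zeta(\hat p)&=\bigl((1,\hat p)/\sqrt2\bigr)^{\otimes L},\qquad\qquad
\psi^0(p,a)=e_a\otimes R(r)\otimes\zeta(\hat p).
\end{align*}
The vectors $e_a\otimes R(r)$ span a space of dimension at most $m$, on which rotations act trivially. The coordinates of $\zeta$ are polynomials of degree at most $L$ on the sphere. Hence the span of its values contains each irreducible representation of degree $l\le L$ at most once, and no others.

Let $\psi$ be obtained from $\psi^0$ by deleting the components of degree $l<m$, and let $V$ be the span of its values. Each remaining degree has multiplicity at most $m\le2l+1$, so $\mu=1$. Also $D\le m(L+1)^2$. The bounds on derivatives follow from the product rule, for both $\psi^0$ and $\psi$.

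Let $\zeta_l$ be the component of $\zeta$ of degree $l$, and let $\zeta_<=\sum_{l<m}\zeta_l$. The addition theorem gives $((1+t)/2)^L=\sum_l|\zeta_l|^2P_l(t)$, where $P_l$ is the Legendre polynomial. Therefore
$$
|\zeta_l|^2=\frac{2l+1}2\int_{-1}^1\Bigl(\frac{1+t}2\Bigr)^LP_l(t)\,dt\le\frac{2l+1}L .
$$
A rotation by angle $t$ moves a vector with degrees below $m$ by at most $mt$ times its norm. It follows that
\begin{equation}\label{eq:low}
|\zeta_<|\le mL^{-1/2},\qquad|\zeta_<(\hat p)-\zeta_<(\hat q)|\le2m^2L^{-1/2}|\hat p-\hat q| .
\end{equation}

\emph{Distant atoms.} Let $r=|p|$ and $s=|q|$ lie in $[3/4,n]$. Features of different types are orthogonal. For equal types,
$$
\langle\psi^0(p,a),\psi^0(q,a)\rangle=\frac{rs}{\omega^2}\cos\Bigl(\omega\log\frac rs\Bigr)\alpha^M\beta^L,
\qquad\alpha=\cos\frac{r-s}n,\quad\beta=\frac{1+\hat p\cdot\hat q}2 .
$$
Both $\alpha$ and $\beta$ lie in $[0,1]$. We have $\alpha\le e^{-(r-s)^2/(2n^2)}$, $\beta\le e^{-|\hat p-\hat q|^2/4}$ and $|p-q|^2=(r-s)^2+rs|\hat p-\hat q|^2$. Thus
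\begin{equation}\label{eq:decay}
\alpha\beta\le e^{-|p-q|^2/(4n^2)} .
\end{equation}
If $|p-q|\ge1/4$, the inner product and its mixed derivatives $\partial_p\partial_q$ are therefore at most $n^C(\alpha\beta)^{M-2}\le e^{-cn}$ in absolute value.

\emph{Nearby atoms.} Let $r,s\in[1,n]$ and $|p-q|<1/4$, and put $v=\psi^0(p,a)-\psi^0(q,a)$. The derivative of a unit vector is orthogonal to it, so the product rule gives
$$
|d\psi^0|^2=|dp|^2+\omega^{-2}(1+nr^2)\,dr^2 .
$$
Together with the bound on second derivatives, this shows that for some $\delta=n^{-C}$,
\begin{equation}\label{eq:local}
|v|\le(1+1/n)|p-q|,\qquad|v|\ge(1-1/n)|p-q|\ \text{ if }|p-q|\le\delta .
\end{equation}
By \eqref{eq:decay}, we also have
\begin{equation}\label{eq:mid}
|v|^2\ge2\omega^{-2}\bigl(1-e^{-n|p-q|^2/4}\bigr)\ge\omega^{-2}|p-q|^2 .
\end{equation}
Next, $|v|^2=|R(r)|^2+|R(s)|^2-2\beta^L\langle R(r),R(s)\rangle$ with $\beta^L\in[0,1]$. Considering both signs of the inner product gives $|R(r)-R(s)|\le\sqrt2|v|$. By \eqref{eq:low}, \eqref{eq:mid} and $|\hat p-\hat q|\le|p-q|$, the deleted part $v_<$ of $v$ satisfies
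\begin{equation}\label{eq:del}
|v_<|\le\frac m{\sqrt L}|R(r)-R(s)|+\frac n\omega\cdot\frac{2m^2}{\sqrt L}|p-q|\le Cn^{-2}|v| .
\end{equation}

\emph{Two neighborhoods.} Suppose first that an atom $(p,a)$ of one set has no atom of the same type at distance less than $1/4$ in the other set. Then $\Delta_0\ge1/4$. The vector $\psi^0(p,a)$ has norm at least $1/\omega$, and its inner product with the feature of any other atom of either set is at most $e^{-cn}$ in absolute value. Hence the two sums of $\psi^0$ differ by at least $1/(2\omega)$. By \eqref{eq:low}, the deletion changes this difference by at most $2n^2m/(\omega\sqrt L)\le1/(4\omega)$. Thus
$$
1/(4\omega)\le|\Psi(X)-\Psi(Y)|\le2n^2/\omega\le\Delta_0 ,
$$
which implies \eqref{eq:desc}.

Otherwise, unit separation gives a type-preserving bijection with $|p_j-q_j|<1/4$ for all $j$. It matches each atom to its nearest counterpart, so it attains $\Delta_0$. Let $v_j$ be the corresponding differences of $\psi^0$, and let $S^2=\sum_j|v_j|^2$. By \eqref{eq:mid}, $S\ge\Delta_0/\omega$. The segments $[p_j,q_j]$ are at least $1/2$ apart. Integrating the mixed derivatives along them gives $|\langle v_i,v_j\rangle|\le e^{-cn}\Delta_0^2$ for $i\ne j$. With \eqref{eq:del}, this shows that $|\Psi(X)-\Psi(Y)|$ is within a factor $1\pm C/n$ of $S$.

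Finally, \eqref{eq:local} gives $S\le(1+1/n)\Delta_0$, and $S\ge(1-1/n)\Delta_0$ if $\Delta_0\le\delta$. If $\Delta_0>\delta$, then $S\ge\delta/\omega$. This proves \eqref{eq:desc}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mol}]
The families $\mathcal X_n$ increase with $n$. Replacing $n$ by $\lceil Cn/\eps\rceil$, we may assume that Lemma~\ref{lem:desc} applies and that $C/n\le\eps/4$ in \eqref{eq:desc}. Theorem~\ref{thm:main} gives a matrix $A$ with $k\le C\eps^{-2}\log^9n$ rows that satisfies \eqref{eq:ratio} with $\eps/4$. Taking $y=0$ there and summing over an orthonormal basis of vectors $x$ shows that $\|A\|_F^2\le2D$.

We now realize the kernels $A\psi(\cdot,a)$ by ReLU filters. Multiply them by a smooth cutoff with bounded derivatives that equals one for $1\le|p|\le n$ and is supported in $1/2<|p|<2n$. Expand the products in Fourier series on $[-2n,2n]^3$. The coefficient at frequency $\kappa\in\mathbb Z^3$ is at most $n^C(1+|\kappa|)^{-5}$. Truncation to $|\kappa|\le\Omega$ therefore changes the values and gradients by at most $n^C/\Omega$.

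Each remaining term is a sinusoid in one linear form $u\cdot p$. Replace it by its piecewise linear interpolant on a fine grid. On the cube, this interpolant is a linear combination of functions $\relu(u\cdot p+b)$ and the constant $\relu(0\cdot p+1)$. Hence, for any $\tau\in(0,1)$, at most $(n/\tau)^C$ such functions approximate all the kernels with errors whose supremum and Lipschitz constant on the cube are at most $\tau$.

If all columns of $U$ equal $u$ and all entries of the bias equal $b$, then coordinate $a$ of \eqref{eq:sgcn} is the sum of $\relu(u\cdot p+b)$ over the atoms of type $a$. The matrix $W$ forms the required linear combinations. We choose $b'$ so large that the outer ReLU acts as the identity on all of $\mathcal X_n$. The resulting layer is
$$
\Phi=A\Psi+b'+\mathcal E,\qquad|\mathcal E(X)-\mathcal E(Y)|\le\tau\min\{\sqrt n\,\Delta_0(X,Y),2n\}.
$$
By \eqref{eq:desc}, a suitable $\tau=n^{-C}$ ensures that $|\mathcal E(X)-\mathcal E(Y)|\le(\eps/4)|\Psi(X)-\Psi(Y)|$ for all $X,Y\in\mathcal X_n$.

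The theorem is trivial for congruent $X,Y$, so assume $\Delta=\Delta(X,Y)>0$. For any coupling, put $z=\Psi(gX)-\Psi(hY)=g\Psi(X)-h\Psi(Y)$. By \eqref{eq:desc}, $|z|\ge d:=(1-\eps/4)\min\{\Delta,n^{-C}\}$. Hence
$$
|\Phi(gX)-\Phi(hY)|\ge d\,\bigl(|Az|/|z|-\eps/4\bigr)_+ .
$$
By \eqref{eq:ratio}, the expectation of the right side is at least $(1-\eps/2)d$. This proves the lower bound.

For the upper bound, let $\Delta$ be finite, choose $h_0$ attaining it, and use the coupling $(g,gh_0)$. Then $|z|$ is constant and at most $(1+\eps/4)\Delta$. By \eqref{eq:ratio} and the bound on $\mathcal E$, we get $\W_2\le(1+\eps/2)|z|\le(1+\eps)\Delta$. \qed
\end{proof}

\section{Conclusion}

We showed that the output distribution of one random layer under augmentation is a nearly isometric representation of the input modulo its symmetries. For shifts and rotations, the required width is governed, up to logarithmic factors, by the multiplicity ratio $\mu$ and not by the input dimension. For grayscale images, and for unit-separated atomic neighborhoods of polynomial radius, polylogarithmically many augmented channels separate all orbits, while continuous equivariant layers need linearly many. The representation is nearly isometric at all scales for images, and at small scales for atomic neighborhoods.

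The saving is in the width of a single view. By Theorem~\ref{thm:lower}(c), any fixed list of views that identifies every input must still contain at least $D-\dim G$ numbers in total. The exponent $9$ and the constants were not optimized, so the bounds are asymptotic. We leave open the correct power of the logarithm, an explicit construction of the layer, and the question whether the width in Corollary~\ref{cor:conf} can grow only polylogarithmically with the number of conformations.

\end{document}
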